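\documentclass[12pt]{amsart}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\ee}{\varepsilon}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\Hcal}{\mathcal{H}}
\newcommand{\Gcal}{\mathcal{G}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\rad}{rad}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{Optimal Rates for Non-Stationary Random Tessellation Forests}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{Primary 60D05; Secondary 62G08}

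\begin{abstract}
A random tessellation forest is determined by a measure on the space of hyperplanes, which existing rate theory takes to be translation invariant. O'Reilly and Tran asked what can be gained by fitting a non-stationary measure to the data. We find the optimal exponent on a range of Besov classes $B^s_{p,\infty}$, $p<2$, in every dimension $d\ge3$. It corresponds to the effective smoothness $s-(d-1)(1/p-1/2)$, whereas stationary forests are limited to $s-d(1/p-1/2)$. An explicit data-driven measure attains this rate up to logarithms, and no measure has a better exponent, even one chosen with knowledge of the regression function. Every axis-aligned measure is polynomially worse. Oblique splits therefore improve the rate on isotropic smoothness classes, with no ridge structure present. The upper bound rests on a reflection coupling that replaces stationarity. The lower bound shows that hyperplanes cannot resolve many scattered features without fragmenting the rest of the domain.
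\end{abstract}
\maketitle

\section{Introduction}

Much of the sharp theory for random forests \cite{Breiman} concerns partitions generated by a stochastic process. Mourtada, Ga\"iffas and Scornet \cite{MGS} proved that Mondrian forests \cite{LRT} attain minimax rates on H\"older classes. O'Reilly and Tran \cite{OT} extended this to stationary STIT \cite{NW} and Poisson hyperplane tessellations with arbitrary split directions. Stationarity is central to their argument. It makes the centroid of the cell containing $x$ unbiased for $x$, which is why a forest can exploit two derivatives while a tree exploits one. It also forces the same resolution everywhere, which is wasteful when the regression function has localized features.

The discussion in \cite{OT} proposes to remove this restriction by building the data into a non-stationary intensity measure. This retains the self-consistency of the partition process, but it faces two obstacles. A hyperplane aimed at one feature crosses the whole domain and creates cells where none are needed. It also makes the cells along its way asymmetric, which brings back the first-order bias.

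This paper determines how much can be gained despite these obstacles. We use the standard test of spatial adaptivity, quadratic risk on a Besov ball $B^s_{p,\infty}$ with $1\le p<2$. Put
\begin{equation}\label{e:param}
\tau=\frac1p-\frac12,\qquad s_0=s-d\tau,\qquad s_{\rm ax}=\frac{s_0+2\tau}{1+\tau},\qquad s_1=s_0+\tau .
\end{equation}
Our upper and lower bounds match when
\begin{equation}\label{e:H}
d\ge3,\qquad s_0>1,\qquad s_0\ge d\tau,\qquad s_1\le2 .
\end{equation}
For $d\ge 3$ this includes all cases with $1<s_0<s\le2$, and it implies $s_0<s_{\rm ax}<s_1$. Writing rates as $n^{-2\alpha/(2\alpha+d)}$, we prove the following.
\begin{center}
\smallskip
\begin{tabular}{lcc}
\hline
Intensity measures allowed & Best $\alpha$ & Rate for $d=3$, $s=3$, $p=1$\\
\hline
stationary, any directions & at most $s_0$ & no better than $n^{-1/2}$\\
non-stationary, axis-aligned & at most $s_{\rm ax}$ & no better than $n^{-10/19}$\\
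unrestricted & exactly $s_1$ & $n^{-4/7}$\\
\hline
\end{tabular}
\smallskip
\end{center}
The lower bounds allow any number of trees and let the intensity depend on the true function. The upper bound uses only data. Thus stationary forests lose $\tau$ units of smoothness in each of $d$ dimensions, and a non-stationary intensity recovers the loss in exactly one of them, provided that its splits are oblique.

Our first main result (Theorem \ref{t:upper}) sends hyperplanes in uniformly random directions through points where a pilot sample detects large wavelet coefficients. Such hyperplanes fan out, and a reflection coupling shows that their effect on the bias of distant cells is of second order. Axis-aligned hyperplanes through a feature stay together, so they disturb an entire slab. This is the source of the separation in Theorem \ref{t:axis}.

The lower bound for unrestricted intensities (Theorem \ref{t:lower}) is harder. A large number of hyperplanes need not produce small cells, since they may be nearly parallel or nearly concurrent. We use an induction on scales. If most cells have small diameter but not small volume, then all the hyperplanes fit into a few thin slabs. An arrangement with so short a description cannot single out randomly placed features. If it resolves them, it has reduced the diameter almost everywhere, and the argument can be repeated. The steps use C\'ordoba's $L^2$ argument \cite{Cordoba}, Frostman's construction \cite{Mattila} and the counting principle of Occam's razor \cite{BEHW}.

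The closest statistical work is by O'Reilly \cite{O}, who showed an advantage of oblique over axis-aligned splits for ridge functions, and by Baptista, O'Reilly and Xie \cite{BOX}, who learn a linear transformation of a Mondrian process. Both use stationary tessellations, as does the debiasing method of \cite{CKU}. Non-stationary Poisson hyperplane tessellations were studied geometrically by Schneider \cite{Sch}. The index $s_0$ is the familiar limit for linear estimators \cite{DJ}. Trees that are optimized or pruned cell by cell are known to adapt spatially \cite{Donoho,XGT}. They are not generated by a hyperplane measure, and our lower bounds do not apply to them.

\subsection*{Organization}
Section \ref{s:prelim} introduces the tessellations and function spaces. Section \ref{s:cells} contains the geometric lemmas. The main results are stated in Section \ref{s:main} and proved in Section \ref{s:proofs}. Section \ref{s:disc} describes what remains open.

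\section{Preliminaries}\label{s:prelim}

Let $d\ge2$, $W=[0,1]^d$, $K=[\frac14,\frac34]^d$ and $K'=[\frac18,\frac78]^d$. For a ball $B=B(z,t)$ we write $aB=B(z,at)$. The notation $A\lesssim B$ means $A\le CB$, where $C$ depends only on fixed parameters such as $d,s,p$, the noise level and $\ee$. The notation $A\lessapprox B$ means $A\lesssim(\log n)^CB$. The sample size $n$ is always assumed large, and a quantity is \emph{negligible} if it is $O(n^{-a})$ for every $a$.

\subsection{Non-Stationary STIT and Poisson Hyperplane Tessellations}
An \emph{intensity} is a finite Borel measure $\Theta$ on the hyperplanes of $\RR^d$. Let $[A]$ be the set of hyperplanes meeting $A$, and let $d_\Theta(x,y)$ be the mass of those meeting the segment from $x$ to $y$.

The \emph{Poisson hyperplane tessellation} is generated by a Poisson process with intensity $\Theta$. Its cell containing $x$ is denoted by $\tilde Z_x$, and $Z_x=\tilde Z_x\cap W$. The \emph{STIT tessellation} starts from $W$, splits each current cell $Z$ independently at rate $\Theta([Z])$ by a hyperplane drawn from $\Theta(\,\cdot\mid[Z])$, and stops at time $1$. The lifetime is thus absorbed into $\Theta$.

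Give the Poisson hyperplanes independent uniform arrival times in $[0,1]$. For almost every $x$, the cell containing $x$ then evolves with the same jump rates in both models, so it has the same law (compare \cite{ST}). The risk of a forest depends only on these laws. All our results therefore hold for both models, and we use the Poisson model in the proofs.

We have $\PP(y\in Z_x)=e^{-d_\Theta(x,y)}$ for almost all $x,y\in W$. Since $k$ hyperplanes create at most $\sum_{i\le d}\binom ki$ cells, the number $N(A)$ of pieces into which a convex body $A$ is cut satisfies
\begin{equation}\label{e:count}
\EE N(A)=\int_A\EE\frac{1}{\vol(\tilde Z_x\cap A)}\,dx\le(1+\Theta([A]))^d .
\end{equation}
Let $Pg(x)$ be the average of $g$ over $Z_x$, and let $T=\EE P$. The operator $T$ has a symmetric non-negative kernel, $T1=1$, $0\le T\le I$ on $L^2(W)$, and
\begin{equation}\label{e:dirichlet}
\langle g,(I-T)g\rangle=\EE\|g-Pg\|_2^2 .
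\end{equation}

\begin{example}
We call $\Theta$ \emph{stationary} if it agrees on $[W]$ with a translation invariant measure. This is the setting of \cite{OT}. We call $\Theta$ \emph{axis-aligned} if it is carried by hyperplanes $\{x_i=t\}$. It is then given by $d$ arbitrary finite measures $\Theta_1,\dots,\Theta_d$ on the line, and its STIT tessellation is a non-stationary Mondrian process.
\end{example}

\begin{example}
Let $\nu$ be a finite measure on $\RR^d$ with a density. The intensity \emph{anchored at $\nu$} is obtained from a Poisson process of points with intensity $\nu$ by passing through each point a hyperplane with an independent uniform normal. Its density at $H$, relative to the stationary isotropic measure, is the integral over $H$ of the density of $\nu$.
\end{example}

We use four known results.

\begin{fact}\label{f:known}\leavevmode
\begin{enumerate}
\item[(a)] The zero cell $Z_0$ of the stationary isotropic Poisson hyperplane tessellation with intensity $\lambda$ satisfies $\PP(\diam Z_0\ge r)\le Ce^{-c\lambda r}$ \cite{HS}.
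\item[(b)] The convex hull of $k$ independent uniform points in a convex body misses an expected fraction at most $C_dk^{-2/(d+1)}$ of its volume \cite{BL,Groemer}.
\item[(c)] If $Z$ is a convex body and $\bar g$ is the mean of $g\in H^1(Z)$, then $\int_Z(g-\bar g)^2\le(\diam Z)^2\int_Z|\nabla g|^2$ \cite{Bebendorf}.
\item[(d)] If $F$ is an increasing and $G$ a decreasing non-negative functional of a Poisson process, then $\EE FG\le\EE F\,\EE G$ \cite[Chapter 20]{LP}.
\end{enumerate}
\end{fact}

\subsection{Besov Classes}
For $s>0$ and $1\le p<2$, put $\|g\|_{B}=\|g\|_p+\sup_{v\neq0}|v|^{-s}\|\Delta_v^kg\|_p$, where $\Delta_v^k$ is the difference operator of order $k=\lfloor s\rfloor+1$. Our function class is
\[
\Fcal=\{c+g:\ |c|\le1,\ \|g\|_B\le1,\ \operatorname{supp}g\subset K\}.
\]
The support condition sets aside the boundary bias, as does the conditioning on interior points in \cite{MGS,OT}.

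Fix a sufficiently smooth, compactly supported orthonormal wavelet basis \cite{Meyer}. Let $I_j$ index the wavelets of level $j$ whose support meets $K$. Each $\psi_\iota$, $\iota\in I_j$, is attached to a dyadic cube $Q_\iota$ with center $z_\iota$ and side $\delta_\iota=2^{-j}$. It is supported in $B_\iota=B(z_\iota,L\delta_\iota)$ for a constant $L\ge\sqrt d$, and $|\nabla^k\psi_\iota|\lesssim\delta_\iota^{-d/2-k}$ for $k\le2$. Start at a fixed level $j_0$ so large that these balls, and the corresponding ones for the scaling functions, lie in $K'$. For $c+g\in\Fcal$,
\begin{equation}\label{e:wavelet}
g=g_*+\sum_{j\ge j_0}\sum_{\iota\in I_j}\theta_\iota\psi_\iota,\qquad \sum_{\iota\in I_j}|\theta_\iota|^p\lesssim2^{-js_0p},
\end{equation}
where $g_*$ is supported in $K'$ and $\|g_*\|_{C^2}\lesssim1$. In particular $\|g\|_{H^1}\lesssim1$ if $s_0>1$.

For the lower bounds, fix a smooth $\beta:\RR^d\to[0,1]$ that is supported in $B(0,1)$ and equals $1$ on $B(0,\frac12)$. An \emph{$(m,\delta)$-bump function} is
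\[
g(x)=v^{-1/2}\sum_j\beta\big((x-z_j)/\delta\big),\qquad v=m\delta^d,
\]
with at most $m$ centers $z_j$ at mutual distance at least $4\delta$. Since $\|\Delta_y^kg\|_p\lesssim\min(1,|y|/\delta)^kv^{\tau}$,
\begin{equation}\label{e:bump}
\|g\|_2\lesssim1,\qquad\|g\|_1\lesssim v^{1/2},\qquad\|g\|_\infty\le v^{-1/2},\qquad\|g\|_B\lesssim\delta^{-s_0}m^\tau .
\end{equation}

\section{Parameters of Non-Stationary Tessellation Cells}\label{s:cells}

\subsection{Diameter and centroid}
In this subsection $\Theta$ is anchored at $\nu$.

\begin{lemma}\label{l:diam}
If the density of $\nu$ is at least $w_0$ on $B(x,2t)$ and $r\le t$, then
\[\PP\big(\tilde Z_x\not\subset B(x,r)\big)\lesssim\exp(-cw_0t^{d-1}r).\]
\end{lemma}

\begin{proof}
On $[B(x,t)]$, the measure $\Theta$ dominates the stationary isotropic measure with intensity $cw_0t^{d-1}$. Couple the two processes accordingly. If the stationary cell containing $x$ has diameter less than $r$, all its bounding hyperplanes meet $B(x,t)$, so it contains $\tilde Z_x$. Now apply Fact \ref{f:known}(a).
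\end{proof}

The next lemma replaces the exact symmetry used in \cite{OT}. Write $\mathsf c(Z)$ for the centroid of $Z$.

\begin{lemma}\label{l:centroid}
Let $r\le t$, $\pi=\PP(\tilde Z_x\not\subset B(x,r))$ and $b(x)=\EE[(\mathsf c(\tilde Z_x)-x)1_{\{\tilde Z_x\subset B(x,r)\}}]$. Then
\[
|b(x)|^2\lesssim r^2\left(\frac{r^2}{t^2}+\int_{B(x,t)}\min\Big(1,\frac r{|z-x|}\Big)^3\nu(dz)+\pi^2\right).
\]
\end{lemma}

\begin{proof}
Take $x=0$ and $Z=\tilde Z_0$. Write the hyperplane with anchor $z_i$ as $H_i=\{v:\langle y_i,v\rangle=1\}$, so that $\langle y_i,z_i\rangle=1$. Let $H_i'$ be its mirror image in $z_i^\perp$. The corresponding vector is
\[y_i'=y_i-2z_i/|z_i|^2,\qquad |y_i'|=|y_i|.\]
The hyperplane $-H_i'$ passes through $z_i$ and has a uniform normal. Hence the cell $Z'$ of the arrangement $\{H_i'\}$ containing $0$ has the law of $-Z$.

Let $\xi$ be the maximum of $2r/|z_i|$ over those $i$ for which $H_i$ meets $B(0,r)$, with $\xi=0$ if there are none. Suppose that $Z$ and $Z'$ both lie in $B(0,r)$, and let $v\in Z$. If $H_i$ meets the ball, then $\langle y_i',v\rangle\le1+\xi$. Otherwise $|y_i'|\le1/r$ and $\langle y_i',v\rangle\le1$. Thus $Z\subset(1+\xi)Z'$, and likewise $Z'\subset(1+\xi)Z$. It follows that
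\[\vol(Z\cap Z')\ge(1+\xi)^{-d}\max(\vol Z,\vol Z').\]
The uniform laws on $Z$ and $Z'$ are therefore within $d\xi$ in total variation, and $|\mathsf c(Z)-\mathsf c(Z')|\lesssim r\min(1,\xi)$. Since $Z'$ has the law of $-Z$, this gives
\[2|b(0)|\lesssim r\,\EE\min(1,\xi)+r\pi .\]
Anchors outside $B(0,t)$ contribute at most $4r^2/t^2$ to $\min(1,\xi)^2$. For the others, bound the maximum by a sum. A hyperplane anchored at $z$ meets $B(0,r)$ with probability $\lesssim\min(1,r/|z|)$, so Campbell's formula and Jensen's inequality give the claim.
\end{proof}

\begin{lemma}\label{l:second}
Let $d\ge3$, $B=B(z,t)$ and $r\le\min(t,\frac1{16})$. Suppose that $\PP(\tilde Z_x\not\subset B(x,r))\le\pi$ for all $x\in2B$. If $\psi$ is supported in $B\cap K'$ and $|\nabla^k\psi|\le t^{-d/2-k}$ for $k\le2$, then
\[
\int_{2B\cap W}(T\psi-\psi)^2\lesssim\frac{r^4}{t^4}\Big(1+\frac rt\,\nu(3B)\log\frac{2t}r\Big)+\pi^2,\qquad
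\int_{W\setminus2B}(T\psi)^2\lesssim\pi .
\]
\end{lemma}

\begin{proof}
For $x\in2B\cap W$, either $\psi$ vanishes on $B(x,r)$ or $B(x,r)\subset W$. In both cases Taylor's theorem gives
\[|T\psi(x)-\psi(x)|\lesssim t^{-d/2}\big(|b(x)|/t+r^2/t^2+\pi\big).\]
Square, insert Lemma \ref{l:centroid}, and integrate using
\[\int_{|y|\le t}\min(1,r/|y|)^3\,dy\lesssim r^3t^{d-3}\log(2t/r),\]
which holds for $d\ge3$. This proves the first bound. By symmetry of the kernel, $\int_{W\setminus2B}|T\psi|\le\pi\|\psi\|_1$. Since $|T\psi|\le\|\psi\|_\infty$, the second bound follows.
\end{proof}

\subsection{Overlap of independent cells}
Small cells make a forest noisy only if different trees use the same observations. The next lemma shows that they do, for every intensity.

\begin{lemma}\label{l:overlap}
Let $X$ be uniform on $W$, and let $Z,Z'$ be its cells in two independent tessellations of $W$ with intensity $\Theta$. For each $q\in(0,1]$ there is $u\ge c_dq^{C_d}(\log n)^{-d}$ such that
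\[\PP\big(\vol Z\ge1/n,\ \vol(Z\cap Z')\le u\vol Z\big)\le q .\]
\end{lemma}

\begin{proof}
Given $Z$, the point $X$ is uniform on $Z$. Draw further independent uniform points $U_1,\dots,U_k$ in $Z$, with convex hull $A$. For $i\ge2$ and $a>0$,
\[
\PP\big(\vol Z\ge1/n,\ d_\Theta(U_1,U_i)>a\big)\le n\iint1_{\{d_\Theta(x,y)>a\}}\PP(y\in Z_x)\,dx\,dy\le ne^{-a}.
\]
If all these distances are at most $a$, then $\Theta([A])\le ka$. In that case \eqref{e:count} shows that the second tessellation cuts $A$ into at most $(1+ka)^d$ pieces in expectation. Each of its cells that meets $Z$ in volume at most $u\vol Z$ contains $X$ with conditional probability at most $u$. With Fact \ref{f:known}(b), the probability in the lemma is at most
\[C_dk^{-2/(d+1)}+kne^{-a}+u(1+ka)^d.\]
Take $k=\lceil Cq^{-(d+1)/2}\rceil$, $a=\log(3kn/q)$ and $u=\frac q3(1+ka)^{-d}$.
\end{proof}

\subsection{Deterministic arrangements}
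We need two facts about fixed tessellations. The first says that long cells approximate oscillating functions poorly. Let $\Phi(y)=\sum_{i=1}^d3^i(1+\cos y_i)$.

\begin{lemma}\label{l:long}
Let $Z$ be a convex body with $\diam Z\ge16\delta$, and let $a\in\RR$. Every $(m,\delta)$-bump function $g$ satisfies $\int_Z(g-a)^2\gtrsim\int_Zg^2$. Moreover, $\int_Z(\Phi(x/\delta)-a)^2dx\gtrsim\vol Z$.
\end{lemma}

\begin{proof}
Let $[y,y']$ be a diameter of $Z$. Each point of $(Z+y)/2$ lies on a chord parallel to it of length at least $8\delta$. Such chords therefore carry at least $2^{-d}$ of the volume of $Z$.

On one of these chords, $g$ is supported in intervals of length at most $2\delta$ separated by gaps of length at least $2\delta$. So $g$ vanishes on at least $3/8$ of the chord, and hence on a fraction $c$ of $Z$. By Cauchy--Schwarz, $(\int_Zg)^2\le(1-c)\vol Z\int_Zg^2$, which gives the first claim.

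On any line, the component of $\Phi$ with the highest frequency is non-zero, because $3^i>\sum_{j<i}3^j$. By analyticity, $\Phi$ is non-constant on every unit segment. By periodicity and compactness, its variance on unit segments is bounded below. Integrating over the long chords gives the second claim.
\end{proof}

Write a hyperplane as $H=\{l_H=0\}$, with $l_H$ affine and $|\nabla l_H|=1$. Give $[W]$ the metric $D(H,H')=\min_\pm\sup_W|l_H\pm l_{H'}|$.

\begin{lemma}\label{l:cover}
Let $V'\subsetneq V\subset W$ be fixed concentric balls, let $\Hcal\subset[V']$ be finite, and let $t>0$ be small. Then $\Hcal$ is covered by $D$-balls with radii $r_i\ge t$ such that
\[
\sum_ir_i\lesssim\log(1/t)\,\vol\Big\{x\in V:\dist\Big(x,\bigcup_{H\in\Hcal}H\Big)\le t\Big\}.
\]
\end{lemma}

\begin{proof}
Choose $\Gcal\subset\Hcal$ maximal such that each closed ball of radius $r\ge t$ contains at most $r/t$ members of $\Gcal$. By maximality, each $H\in\Hcal$ lies in a ball of some radius $r\ge t$ that contains at least $r/(2t)$ members. Vitali's lemma selects disjoint balls among these whose triples cover $\Hcal$. The radii of the triples sum to at most $6t|\Gcal|$.

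Let $S_G=\{x\in V:|l_G(x)|\le t\}$, so that $\vol S_G\asymp t$. If $S_G$ meets $S_{G'}$ and $D(G,G')\ge4t$, then the angle between $G$ and $G'$ is $\gtrsim D(G,G')$. Hence $\vol(S_G\cap S_{G'})\lesssim t^2/(t+D(G,G'))$ in all cases. Summing over dyadic distances gives $\sum_{G'\in\Gcal}\vol(S_G\cap S_{G'})\lesssim t\log(1/t)$. Cauchy--Schwarz applied to $\sum_{G\in\Gcal}1_{S_G}$ now yields $\vol\bigcup_G S_G\gtrsim t|\Gcal|/\log(1/t)$.
\end{proof}

\section{Main results}\label{s:main}

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be independent copies of $(X,Y)$, where $X$ is uniform on $W$, $\EE[Y|X]=f(X)$ and $\Var(Y|X)=\sigma^2\in(0,\infty)$. We use the estimator of \cite{OT} without change. A tree predicts at $x$ the mean of the responses in $Z_x$, or $0$ if there are none. The forest $\hat f_{\Theta,M}$ averages $M$ trees with independent tessellations of intensity $\Theta$. Its risk is
\[R_f(\Theta,M)=\EE\|\hat f_{\Theta,M}-f\|_2^2 .\]

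We construct an intensity $\hat\Theta_\lambda$ from an independent pilot sample of size $n$. The only tuning parameter is $\lambda\ge1$. Put $\rho=\lambda^{-1-1/d}$.
\begin{enumerate}
\item For each level $j\ge j_0$ with $2^{-j}\ge\rho$ and each $\iota\in I_j$, let $\hat\theta_\iota$ be the median of the means of $Y\psi_\iota(X)$ over $\lceil\log^2n\rceil$ equal blocks of the pilot sample. Let $\rk(\iota)=1,2,\dots$ rank the indices of $I_j$ by decreasing $|\hat\theta_\iota|$. Add one more index $0$, with cube $Q_0=W$ and rank $1$.
\item Visit the indices in any order that starts with $0$. Give $\iota$ the largest weight $a_\iota\le\lambda/\rk(\iota)$ that preserves the constraints
\begin{equation}\label{e:cap}
\sum_{\iota':\,Q_{\iota'}\subset Q}a_{\iota'}\le\operatorname{side}(Q)/\rho\qquad\text{for every dyadic cube }Q\subset W.
\end{equation}
\item Let $\hat\Theta_\lambda$ be anchored at the measure $\nu$ with density $w1_{B_*}$, where $B_*=B(0,5L)$ and
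\[w(z)=(\log n)^2\sum_\iota\frac{a_\iota}{(\delta_\iota+|z-z_\iota|)^{d}} .\]
\end{enumerate}
The constraints \eqref{e:cap} keep empty cells rare. The slow decay of the summands of $w$ keeps the resolution from changing abruptly.

\begin{theorem}\label{t:upper}
Assume \eqref{e:H}. If $\lambda=n^{1/(2s_1+d)}$ and $M\ge\lambda^4$, then
\[\sup_{f\in\Fcal}\EE R_f(\hat\Theta_\lambda,M)\lessapprox n^{-2s_1/(2s_1+d)} .\]
\end{theorem}

No intensity improves on this exponent. The hypothesis of the next theorem is weaker than \eqref{e:H}.

\begin{theorem}\label{t:lower}
Let $d\ge2$, $s_0>(d-1)\tau$ and $\ee>0$. For all large $n$ there is $f\in\Fcal$ such that, for every intensity $\Theta$ and every $M$,
\[R_f(\Theta,M)\ge n^{-2s_1/(2s_1+d)-\ee}.\]
\end{theorem}

Both non-stationarity and oblique splits are needed to reach it.

\begin{theorem}\label{t:axis}
Let $d\ge2$, $1<s_0<2$ and $\ee>0$. For all large $n$ there are $f,f'\in\Fcal$ such that, for every $M$,
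\begin{align*}
R_f(\Theta,M)&\ge n^{-2s_0/(2s_0+d)-\ee}&&\text{for every stationary }\Theta,\\
R_{f'}(\Theta,M)&\ge n^{-2s_{\rm ax}/(2s_{\rm ax}+d)-\ee}&&\text{for every axis-aligned }\Theta.
\end{align*}
\end{theorem}

\begin{remark}
In both lower bounds the function is chosen before the intensity. They therefore cover every rule that learns $\Theta$ from data independent of the averaged sample, however much data it uses. The gap between the two non-stationary classes is $s_1-s_{\rm ax}=\tau(s_1-1)/(1+\tau)$. It is positive exactly when $s_1>1$, which is the regime where a forest relies on cancellation of the first-order bias.
\end{remark}

\section{Proofs}\label{s:proofs}

In Sections \ref{s:var} and \ref{s:bias} we assume \eqref{e:H}, write $f=c+g$, and put $h=1/\lambda$, so that $1/n=h^{2s_1+d}$. Whatever the pilot sample, $a_0=\lambda$ and $\sum_\iota a_\iota\lesssim\lambda\log^2n$. Hence $w\gtrsim\lambda\log^2n$ on $B_*$ and $\nu(\RR^d)\lessapprox\lambda$. By \eqref{e:count} and Lemma \ref{l:diam},
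\begin{equation}\label{e:basic}
\EE N(W)/n\lessapprox h^{2s_1},\qquad\sup_{x\in W}\PP\big(\tilde Z_x\not\subset B(x,h)\big)\text{ is negligible}.
\end{equation}

\subsection{Variance Bound}\label{s:var}
Functions in $\Fcal$ need not be bounded, so the variance bound of \cite{OT} needs a refinement. Let $\hat f_\infty$ be the expectation of a tree over its tessellation.

\begin{lemma}\label{l:var}
For every value of the pilot sample, $\EE\|\hat f_\infty-Tf\|_2^2\lessapprox h^{2s_1}$.
\end{lemma}

\begin{proof}
We first show that
\begin{equation}\label{e:invvol}
\sup_{x\in K'}\EE\frac1{n\vol Z_x}\lessapprox\frac{\rho^{-d}}n=h^{2s_1-1}.
\end{equation}
Since every $\delta_\iota\ge\rho$, we have $w(z+y)\le2^dw(z)$ for $|y|\le\rho$. On $[B(x,\rho)]$ the intensity is therefore dominated by the translation invariant measure with directional density $G(u)=2^d\int_{(x+u^\perp)\cap2B_*}w$. Its mean over the sphere satisfies
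\[
\bar G\lesssim\int_{2B_*}\frac{w(z)}{|z-x|}\,dz\lessapprox\sum_\iota\frac{a_\iota}{\delta_\iota+|x-z_\iota|}\lessapprox\frac1\rho .
\]
For the middle step, split each integral at $|z-x|=(\delta_\iota+|x-z_\iota|)/2$. For the last step, the cubes with $\delta_\iota+|x-z_\iota|\in[t,2t]$ lie in boundedly many dyadic cubes of side $\asymp t$, so their total weight is $\lesssim t/\rho$ by \eqref{e:cap}.

Let $Z^G_y$ denote the cells of the dominating stationary process, and let $A$ be a ball of diameter $\rho$. By coupling, stationarity and \eqref{e:count},
\[
\EE\frac1{\vol Z_x}\le\EE\frac1{\vol(Z^G_x\cap B(x,\rho))}\le\frac1{\vol A}\int_A\EE\frac{1}{\vol(Z^G_y\cap A)}\,dy\lesssim\frac{(1+\bar G\rho)^d}{\rho^d}.
\]
This proves \eqref{e:invvol}.

The difference between a tree and $Pf$ is a sampling error on non-empty cells, and equals $-Pf$ on empty cells. A binomial variable $N$ with parameters $n,v$ satisfies $\EE[N^{-1}1_{\{N\ge1\}}]\le2/(nv)$ \cite[Lemma 4.1]{GKKW}. By Jensen's inequality and Fact \ref{f:known}(c), the mean squared norm of the averaged sampling error is at most
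\[
\frac2n\EE\sum_Z\big(\sigma^2+\Var(f(X)\mid X\in Z)\big)\le\frac{2\sigma^2}n\EE N(W)+2\int_K|\nabla g(x)|^2\,\EE\frac{(\diam Z_x)^2}{n\vol Z_x}\,dx .
\]
By Fact \ref{f:known}(d), \eqref{e:basic} and \eqref{e:invvol}, this is $\lessapprox h^{2s_1}+h^2h^{2s_1-1}$.

Two cells $Z,Z'$ are both empty with probability at most $e^{-n(\vol Z+\vol Z')/2}$. The mean squared norm of the averaged contribution of empty cells is thus at most $\|S|f|\|_2^2$, where
\[S\varphi(x)=\EE\big[e^{-n\vol (Z_x)/2}P\varphi(x)\big].\]
The operator $S$ has a symmetric non-negative kernel, and $S1(x)\le\min(1,\EE[2/(n\vol Z_x)])$. Hence $\|S1\|_2^2\le2\EE N(W)/n$. By Cauchy--Schwarz, \eqref{e:basic} and \eqref{e:invvol},
\[\|S|g|\|_2^2\le\int S1\cdot S(g^2)=\int_Kg^2\,S(S1)\lessapprox h^{4s_1-2}\le h^{2s_1}.\qedhere\]
\end{proof}

\subsection{Proof of Theorem \ref{t:upper}}\label{s:bias}
A single tree has second moment at most $\EE Y^2\lesssim1$. So the risk is always bounded, and using $M$ trees in place of $\hat f_\infty$ adds $O(1/M)=O(h^{2s_1})$. By Lemma \ref{l:var}, it suffices to prove that $\|g-Tg\|_2\lessapprox h^{s_1}$ outside a pilot event of negligible probability.

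\emph{Step 1: the pilot.} Let $\zeta=h^{s_0+1/p}=h^{s_1+1/2}$. The embedding $H^1\subset L^{2d/(d-2)}$ and H\"older's inequality give $\int_{B_\iota}f^2\lesssim\delta_\iota^2$. The variable $Y\psi_\iota(X)$ has mean $\theta_\iota$, and
\[n^{-1}\Var(Y\psi_\iota(X))\lesssim\rho^{2-d}/n=\zeta^2h^{2/d}.\]
Chebyshev's inequality within blocks and Hoeffding's inequality across blocks show that $|\hat\theta_\iota-\theta_\iota|\le\zeta$ for all $\iota$, except with negligible probability. Assume this holds. If $|\theta_\iota|\ge4\zeta$, every coefficient ranked ahead of $\iota$ has modulus at least $|\theta_\iota|/2$. By \eqref{e:wavelet},
\begin{equation}\label{e:rank}
|\theta_\iota|<4\zeta\qquad\text{or}\qquad|\theta_\iota|\lesssim\delta_\iota^{s_0}\rk(\iota)^{-1/p}.
\end{equation}

\emph{Step 2: local resolution.} Call $r$ \emph{admissible} for $B=B(z,t)$, $z\in W$, if for some $t'\in[t,L]$ we have $w\gtrsim\log^2n/(r\,t'^{\,d-1})$ on $B(z,4t')$. If also $r\le\min(t,\frac1{16})$, then Lemma \ref{l:diam} shows that Lemma \ref{l:second} applies with negligible $\pi$. We claim that its first bound is then $\lessapprox(r/t)^4$, up to a negligible term.

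Each function $(\delta_\iota+|\cdot-z_\iota|)^{-d}$ is either comparable to a constant on $4B$, or has infimum $\gtrsim t^{-d}$ and integral $\lesssim\log n$ there. This gives the Muckenhoupt-type inequality
\[\nu(4B)\lesssim(\log n)\,t^d\inf_{4B}w .\]
The radius $r_*=\log^2n/(t^{d-1}\inf_{4B}w)$ is admissible, is at least $n^{-C}$, and satisfies $r_*\nu(4B)/t\lessapprox1$. Applying Lemma \ref{l:second} with $\min(r,r_*)$ proves the claim.

The radius $h$ is always admissible, because $a_0=\lambda$. In particular $\|g_*-Tg_*\|_2\lessapprox h^2\le h^{s_1}$. If $a_\iota=\lambda/\rk(\iota)$, then $\delta_\iota/a_\iota$ is admissible for $B_\iota$, with $t'=L\delta_\iota$. Otherwise \eqref{e:cap} is an equality for some $Q\supset Q_\iota$, and $\rho$ is admissible, with $t'=L\operatorname{side}(Q)$. In either case $B_\iota$ has an admissible radius $r_\iota\le h$ with
\begin{equation}\label{e:radius}
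\min(1,r_\iota/\delta_\iota)\le\rho/\delta_\iota+h\min(\rk(\iota),m_\iota),\qquad m_\iota=\min(\lambda,1/\delta_\iota).
\end{equation}

\emph{Step 3: summation.} Fix a level with side $\delta\ge\rho$, and let $m=\min(\lambda,1/\delta)$. For the indices with $r_\iota>\delta$, use orthonormality and $\|I-T\|\le1$. For the others, use Step 2 and the bounded overlap of the balls $2B_\iota$. Up to a negligible term,
\[
\Big\|(I-T)\sum_{\iota\in I_j}\theta_\iota\psi_\iota\Big\|_2^2\lessapprox\sum_{\iota\in I_j}\theta_\iota^2\min(1,r_\iota/\delta)^4 .
\]
We show that the right side is $\lesssim h^{2s_1}$. The first term of \eqref{e:radius} contributes $\lesssim\delta^{2s_0}(\rho/\delta)^4\le\rho^{2s_0}\le h^{2s_1}$, since $d\tau\le s_0\le 2$. For the second term we use \eqref{e:rank}. Coefficients below $4\zeta$ contribute at most a constant times
\[\zeta^{2-p}\delta^{s_0p}(hm)^4=h^{2s_1}(\delta/h)^{s_0p}\min(1,h/\delta)^4\le h^{2s_1}.\]
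The remaining coefficients contribute at most a constant times
\[\delta^{2s_0}h^4\sum_{i\ge1}i^{-2/p}\min(i,m)^4\lesssim\delta^{2s_0}h^4m^{4-2\tau}.\]
The last expression equals $h^4\delta^{2s_1-4}$ if $\delta\ge h$, and $\delta^{2s_0}h^{2\tau}$ if $\delta<h$. Both are at most $h^{2s_1}$.

There are $O(\log n)$ such levels. The levels with $\delta<\rho$ have total $L^2$ norm $\lesssim\rho^{s_0}\le h^{s_1}$. This completes the proof. \qed

\subsection{Consequences of a Small Risk}
All three lower bounds start from the same lemma.

\begin{lemma}\label{l:risk}
Fix $\alpha>0$ and $\ee\in(0,\frac12)$, and let $h=n^{-1/(2\alpha+d)}$. Suppose that $f\ge1$ and $R_f(\Theta,M)\le h^{2\alpha+2\ee}$. Then:
\begin{enumerate}
\item[(a)] $\|f-Tf\|_1\le2h^{\alpha+\ee}$;
\item[(b)] $\langle g,(I-T)f\rangle\le h^{\alpha+\ee}\|g\|_2$ for every $g\ge0$;
\item[(c)] $\PP(\vol Z_X\le h^{d-\ee})\lesssim h^\kappa$ for some $\kappa=\kappa(d,\ee)>0$.
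\end{enumerate}
\end{lemma}

\begin{proof}
Write $\hat f_{\Theta,M}(x)=\sum_iw_i(x)Y_i$. A binomial computation gives
\[n\,\EE[w_1(x)\mid X_1=y]=k_n(x,y):=\EE\Big[1_{\{y\in Z_x\}}\frac{1-(1-\vol Z_x)^n}{\vol Z_x}\Big].\]
Let $T_n$ be the operator with kernel $k_n$. Separating the noise and applying Jensen's inequality to each part,
\[R_f(\Theta,M)\ge\|f-T_nf\|_2^2+\frac{\sigma^2}n\iint k_n^2 .\]
Since $f\ge1$, we have $Tf(x)-T_nf(x)\ge\EE(1-\vol Z_x)^n\ge0$. This gives (b). Also $\int(Tf-T_nf)=\int(f-T_nf)\le h^{\alpha+\ee}$. This gives (a), and it shows that $\PP(\vol Z_X<1/n)\le4h^{\alpha+\ee}$.

Let $q=\PP(1/n\le\vol Z_X\le h^{d-\ee})$. The cells $Z,Z'$ of Lemma \ref{l:overlap} are independent given $X$, so both volumes lie in this range with probability at least $q^2$. Apply that lemma with $q^2/2$. As $1-(1-v)^n\ge\frac12$ for $v\ge1/n$,
\[
h^{2\ee-d}\gtrsim\iint k_n^2\ge\frac14\,\EE\Big[\frac{\vol(Z\cap Z')}{\vol Z\vol Z'}1_{\{\vol Z,\,\vol Z'\ge1/n\}}\Big]\gtrsim\frac{q^C}{(\log n)^d\,h^{d-\ee}} .
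\]
Thus $q^C\lessapprox h^\ee$, which proves (c).
\end{proof}

\subsection{Proof of Theorem \ref{t:lower}}
Let $h=n^{-1/(2s_1+d)}$ and $\ee\in(0,\frac12)$. We construct $f$ for which $R_f(\Theta,M)\le h^{2s_1+2\ee}$ is impossible. Since $\ee$ is arbitrary, this suffices.

\emph{Step 1: scales.} Let $\gamma=(d-1)\tau/s_0\in(0,1)$, and define
\[\delta_0=h^{s_1/s},\qquad\delta_k/h=(\delta_{k-1}/h)^\gamma,\qquad m_k=(\delta_k^{s_0}h^{-s_1})^{1/\tau}.\]
Rounding $m_k$ affects only constants, and we ignore it. Direct substitution gives
\begin{equation}\label{e:scales}
m_k=h^{-d}\delta_{k-1}^{d-1}\ge1/h\quad(k\ge1),\qquad v_k:=m_k\delta_k^d=(\delta_k/\delta_0)^{s/\tau}.
\end{equation}
Each ratio $v_{k+1}/v_k$ is a positive power of $h$. Fix $J$, independent of $n$, with $\delta_J^d\le h^{d-\ee/2}$. Let $V_k$ be the ball of radius $\frac1{10}+\frac1{20}2^{-k}$ about the center of $W$.

\emph{Step 2: random centers.} Fix $1\le k\le J$ and write $m=m_k$, $\delta=\delta_k$, $t=1/m$. Fix a $t$-net of $([W],D)$ with $O(m^d)$ elements. A \emph{fence} $F$ is a finite list of pairs $(G_i,r_i)$, where $G_i$ is in the net and $r_i\le C$ is a positive multiple of $t$. There are at most $m^{Ci}$ fences of length $|F|=i$. Let $\rad_F(x)$ be the largest distance from $x$ to a point of its cell in the tessellation of $W$ by the $G_i$. Put
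\[
\mathrm{Near}_F=\bigcup_i\{x\in W:|l_{G_i}(x)|\le2r_i\},\qquad \mathrm{Long}_F=\{x\in W\setminus\mathrm{Near}_F:\rad_F(x)\ge32\delta\}.
\]
Let $\varphi_F(z)\in[0,1]$ be the fraction of $B(z,\delta/2)$ covered by $\mathrm{Long}_F$.

Draw $z_1,\dots,z_m$ independently and uniformly from the $\delta$-neighborhood of $V_k$. Then $\mu_F:=\EE\varphi_F(z_1)\gtrsim\vol(\mathrm{Long}_F\cap V_k)$. By Chernoff's bound, the empirical mean of $\varphi_F$ is below $\mu_F/2$ with probability at most $e^{-m\mu_F/8}$. A union bound shows that, with probability at least $3/4$, every fence satisfies
\begin{equation}\label{e:occam}
\vol(\mathrm{Long}_F\cap V_k)\lesssim\frac1m\sum_{j=1}^m\varphi_F(z_j)+\frac{(|F|+1)\log m}m .
\end{equation}
By Markov's inequality, with probability at least $3/4$ only $O(v_km)$ centers lie within $4\delta$ of another center. Fix an outcome with both properties. Delete the close centers, and let $g_k$ be the $(m,\delta)$-bump function on the remaining ones.

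Let $g_0(x)=\chi(x)\Phi(x/\delta_0)$, where $\chi\ge0$ is smooth, is supported in $K$, and equals $1$ on the ball $V_*$ of radius $\frac15$ about the center of $W$. By \eqref{e:bump} and the choice of scales, $\|g_k\|_B\lesssim h^{-s_1}$ for $0\le k\le J$. For a small constant $c>0$, therefore,
\[f=1+ch^{s_1}\sum_{k=0}^Jg_k\in\Fcal .\]

\emph{Step 3: reduction to one arrangement.} Suppose that $R_f(\Theta,M)\le h^{2s_1+2\ee}$. For $k<l$,
\[|\langle g_k,(I-T)g_l\rangle|\le2\|g_k\|_\infty\|g_l\|_1\lesssim(v_l/v_k)^{1/2}.\]
By Lemma \ref{l:risk}(b) and \eqref{e:dirichlet}, each $\EE\|g_k-Pg_k\|_2^2$ is then at most a positive power of $h$. Combine this with Lemma \ref{l:risk}(c) and Markov's inequality. We obtain one finite arrangement of hyperplanes such that
\begin{equation}\label{e:fixed}
\|g_k-Pg_k\|_2^2\le\eta\quad(0\le k\le J),\qquad\vol\{x:\vol Z_x\le h^{d-\ee}\}\le\eta,
\end{equation}
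where $\eta$ is a fixed positive power of $h$. We may assume $\eta\ge\max(h^\ee,v_1)$. For this arrangement, put
\[\rad(x)=\max_{y\in Z_x}|y-x|,\qquad b_k=\vol\{x\in V_k:\rad(x)\ge64\delta_k\}.\]
Lemma \ref{l:long}, applied to the intersections of the cells with $V_*$, gives $b_0\lesssim\eta$.

\emph{Step 4: induction on scales.} We prove that $b_k\lessapprox b_{k-1}+\eta$, using the notation of Step 2.

Consider a cell with diameter at most $128\delta_{k-1}$ and volume above $h^{d-\ee}$. By \eqref{e:scales}, its part within distance $t$ of its boundary has volume $\lesssim t\delta_{k-1}^{d-1}=h^d$. This is a fraction $O(h^\ee)$ of the cell. The other cells cover at most $b_{k-1}+\eta$ of $V_{k-1}$. So the points of $V_{k-1}$ within distance $t$ of a hyperplane have volume $\lesssim b_{k-1}+\eta$.

Let $V'$ be the concentric ball halfway between $V_k$ and $V_{k-1}$, and let $\Hcal$ consist of the hyperplanes of the arrangement that meet $V'$. Apply Lemma \ref{l:cover}, move the centers to the net, enlarge the radii to multiples of $t$, and discard balls that miss $\Hcal$. The result is a fence $F$ whose $D$-balls cover $\Hcal$, each contain a member of $\Hcal$, and satisfy
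\begin{equation}\label{e:fence}
|F|/m+\vol(\mathrm{Near}_F)\lesssim\sum_ir_i\lessapprox b_{k-1}+\eta .
\end{equation}

Let $x\notin\mathrm{Near}_F$ lie within $2\delta$ of $V_k$. Orient the $l_{G_i}$ so that $l_{G_i}(x)>2r_i$. We compare the cell of $x$ in the fence with $Z_x$.
\begin{itemize}
\item Suppose $\rad_F(x)\ge32\delta$. Take $y$ in the fence cell with $|y-x|=32\delta$. On the segment from $x$ to $(x+y)/2$ we have $l_{G_i}>r_i$ for all $i$, so no member of $\Hcal$ meets it. The segment lies in $V'$, so no other hyperplane meets it either. Hence $\rad(x)\ge16\delta$.
\item Suppose $y\in Z_x$. Each ball of the fence contains a hyperplane of the arrangement, so $l_{G_i}(y)\ge-r_i$ for all $i$. Then $(x+y)/2$ lies in the fence cell. Hence $\rad(x)\le2\rad_F(x)$.
\end{itemize}
By the first comparison, Lemma \ref{l:long} and \eqref{e:fixed},
\[\frac1m\sum_{j=1}^m\varphi_F(z_j)\lesssim v_k+\int_{\{x:\,\diam Z_x\ge16\delta\}}g_k^2\lesssim\eta .\]
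By the second comparison, $b_k\le\vol(\mathrm{Near}_F)+\vol(\mathrm{Long}_F\cap V_k)$. Now \eqref{e:occam} and \eqref{e:fence} give $b_k\lessapprox b_{k-1}+\eta$.

Since $J$ is fixed, $b_J\lessapprox\eta$, which tends to zero. Most points of $V_J$ therefore lie in cells of volume $\lesssim\delta_J^d\le h^{d-\ee/2}$. This contradicts the second part of \eqref{e:fixed}. \qed

\subsection{Proof of Theorem \ref{t:axis}}
In each case we assume that the hypothesis of Lemma \ref{l:risk} holds, and we contradict part (c) by showing that $\PP(\vol Z_X\le Ch^d)\gtrsim1$.

\emph{Stationary intensities.} Take $\alpha=s_0$ and $f=1+ch^\alpha g$, where $g$ is a $(1,h)$-bump function at the center of $W$. By \eqref{e:bump}, $f\in\Fcal$ for small $c$. By Lemma \ref{l:risk}(b), \eqref{e:dirichlet} and Lemma \ref{l:long}, some $x$ near the center satisfies $\PP(\diam Z_x<16h)\ge\frac12$. By stationarity this holds for all $x\in K$, as required.

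\emph{Axis-aligned intensities.} Take $\alpha=s_{\rm ax}$ and $m=\lceil h^{-(2-s_0)/(1+\tau)}\rceil$. Then
\[h^\alpha\asymp h^{s_0}m^{-\tau}\asymp mh^2,\]
$m$ grows as a power of $n$, and $mh\to0$. Divide $[0.4,0.6]$ into $m$ equal intervals $A_j$ with midpoints $t_j$. Let $g$ be the $(m,h)$-bump function with centers $(t_j,\dots,t_j)$. Let $\chi:\RR\to[0,1]$ be smooth and supported in $[\frac14,\frac34]$, with $\chi(t)=t$ on $[0.3,0.7]$. For small $c$, put
\[\ell(x)=\prod_{i=1}^d\chi(x_i),\qquad f'=1+c\ell+ch^\alpha g\in\Fcal .\]
The cuts in different coordinates are independent, so $T=T_1\otimes\dots\otimes T_d$ for one-dimensional operators $T_i$. Since $\|g\|_1\lesssim h^{1/2}$, Lemma \ref{l:risk}(a) gives $\|\ell-T\ell\|_1=o(h^\alpha)$. Integrating out all coordinates but one,
\begin{equation}\label{e:onedim}
\|\chi-T_i\chi\|_1=o(h^\alpha)=o(mh^2).
\end{equation}

We next show that the bumps are resolved. We have $|\ell-T\ell|(x)\le\sum_i|\chi-T_i\chi|(x_i)$, and each one-dimensional marginal of $g$ is $\lesssim m^{-1/2}h^{d/2-1}\le1$. Hence $\langle g,(I-T)\ell\rangle=o(h^\alpha)$, and Lemma \ref{l:risk}(b) gives $\langle g,(I-T)g\rangle=o(1)$. By Lemma \ref{l:long}, all but $o(m)$ bumps contain a point $x$ with $\PP(\diam Z_x\ge16h)\le1/e$. Cells are boxes, so for those $j$ and every $i$,
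\begin{equation}\label{e:mass}
\Theta_i([t_j-17h,t_j+17h])\ge1 .
\end{equation}

Fix $i$. Let $U_-(t)$ and $U_+(t)$ be the distances from $t$ to the two ends of its interval in the $i$th partition of $[0,1]$, and let $u_\pm=\EE U_\pm$. The expected displacement of the midpoint is $b=(u_+-u_-)/2$. By \eqref{e:mass}, the interval containing a point of $[0.45,0.55]$ leaves $[0.3,0.7]$ with probability $O(e^{-c'm})$. On $[0.45,0.55]$, then, $b$ equals $T_i\chi-\chi$ up to a negligible error. By \eqref{e:onedim}, a fixed proportion of the indices $j$ satisfy both \eqref{e:mass} and
\begin{equation}\label{e:drift}
\int_{A_j}|b|\le h^2 .
\end{equation}

Fix such a $j$. By \eqref{e:drift} we can choose $t_-\in[t_j-18h,t_j-17h]$ and $t_+\in[t_j+17h,t_j+18h]$, not atoms of $\Theta_i$, with $|b(t_\pm)|\le h$. There is no cut between them with probability at most $1/e$, independently of the cuts elsewhere. Hence
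\[u_-(t_+)\le36h+e^{-1}u_-(t_-),\qquad u_+(t_-)\le36h+e^{-1}u_+(t_+).\]
Since $|u_+-u_-|\le2h$ at both points, all four values $u_\pm(t_\pm)$ are $\lesssim h$.

It remains to propagate this bound across $A_j$. The random function $U_-U_+$ vanishes at the cuts and is Lipschitz, with derivative $U_+-U_-$. So $\Gamma=\EE[U_-U_+]$ is Lipschitz with $\Gamma'=2b$. Away from the atoms of $\Theta_i$, independence gives $\Gamma=u_-u_+$. Thus $\Gamma(t_+)\lesssim h^2$, and \eqref{e:drift} gives $\Gamma\lesssim h^2$ on all of $A_j$. Finally,
\[(u_-+u_+)^2=4\Gamma+4b^2,\]
and $|b|\le h$ on $A_j$ outside a set of length $h=o(1/m)$.

For each coordinate, the expected interval length is therefore $\lesssim h$ on a set of measure $\gtrsim1$. On the product of these $d$ sets, Markov's inequality gives $\PP(\vol Z_x\le Ch^d)\ge\frac12$, as required. \qed

\section{Discussion and Future Work}\label{s:disc}

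On the range \eqref{e:H}, the question raised in \cite{OT} has a complete answer at the level of exponents. A learned intensity improves polynomially on every stationary forest, the best improvement is from $s_0$ to $s_0+\tau$, and axis-aligned splits cannot achieve it. The index $s_0+\tau$ is still below the index $s$ that wavelet shrinkage attains in the white noise model \cite{DJ}.

Several cases remain open. The induction in Theorem \ref{t:lower} contracts only when $s_0>(d-1)\tau$. Beyond that range it appears that one needs a discretized form of Beck's theorem for hyperplanes, in the spirit of \cite{OSW}. In dimension two the integral in Lemma \ref{l:second} is larger, and we do not know the optimal exponent. For the stationary and axis-aligned classes we have proved only lower bounds. Our extremal functions need not be bounded uniformly in $n$, so adding a uniform bound to the class can change the exponents.

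Finally, the lower bounds concern intensities that are independent of the responses being averaged, and forests whose trees share one intensity. It would be interesting to know whether giving each tree its own random intensity can recover more than one dimension.

\begin{thebibliography}{99}
\bibitem{BOX} R. Baptista, E. O'Reilly and Y. Xie. TrIM: Transformed iterative Mondrian forests for gradient-based dimension reduction and high-dimensional regression. arXiv preprint, 2024.
\bibitem{BL} I. B\'ar\'any and D. G. Larman. Convex bodies, economic cap coverings, random polytopes. \emph{Mathematika} 35, 1988.
\bibitem{Bebendorf} M. Bebendorf. A note on the Poincar\'e inequality for convex domains. \emph{Z. Anal. Anwendungen} 22, 2003.
\bibitem{BEHW} A. Blumer, A. Ehrenfeucht, D. Haussler and M. K. Warmuth. Occam's razor. \emph{Inform. Process. Lett.} 24, 1987.
\bibitem{Breiman} L. Breiman. Random forests. \emph{Machine Learning} 45, 2001.
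\bibitem{CKU} M. D. Cattaneo, J. M. Klusowski and W. G. Underwood. Inference with Mondrian random forests. arXiv:2310.09702.
\bibitem{Cordoba} A. C\'ordoba. The Kakeya maximal function and the spherical summation multipliers. \emph{Amer. J. Math.} 99, 1977.
\bibitem{Donoho} D. L. Donoho. CART and best-ortho-basis: a connection. \emph{Ann. Statist.} 25, 1997.
\bibitem{DJ} D. L. Donoho and I. M. Johnstone. Minimax estimation via wavelet shrinkage. \emph{Ann. Statist.} 26, 1998.
\bibitem{Groemer} H. Groemer. On the mean value of the volume of a random polytope in a convex set. \emph{Arch. Math.} 25, 1974.
\bibitem{GKKW} L. Gy\"orfi, M. Kohler, A. Krzy\.zak and H. Walk. \emph{A Distribution-Free Theory of Nonparametric Regression}. Springer, 2002.
\bibitem{HS} D. Hug and R. Schneider. Asymptotic shapes of large cells in random tessellations. \emph{Geom. Funct. Anal.} 17, 2007.
\bibitem{LRT} B. Lakshminarayanan, D. M. Roy and Y. W. Teh. Mondrian forests: efficient online random forests. \emph{NeurIPS}, 2014.
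\bibitem{LP} G. Last and M. Penrose. \emph{Lectures on the Poisson Process}. Cambridge University Press, 2017.
\bibitem{Mattila} P. Mattila. \emph{Geometry of Sets and Measures in Euclidean Spaces}. Cambridge University Press, 1995.
\bibitem{Meyer} Y. Meyer. \emph{Wavelets and Operators}. Cambridge University Press, 1992.
\bibitem{MGS} J. Mourtada, S. Ga\"iffas and E. Scornet. Minimax optimal rates for Mondrian trees and forests. \emph{Ann. Statist.} 48, 2020.
\bibitem{NW} W. Nagel and V. Weiss. Crack STIT tessellations: characterization of stationary random tessellations stable with respect to iteration. \emph{Adv. Appl. Probab.} 37, 2005.
\bibitem{O} E. O'Reilly. Statistical advantages of oblique randomized decision trees and forests. arXiv:2407.02458.
\bibitem{OT} E. O'Reilly and N. M. Tran. Minimax rates for high-dimensional random tessellation forests. arXiv:2109.10541.
\bibitem{OSW} T. Orponen, P. Shmerkin and H. Wang. Kaufman and Falconer estimates for radial projections and a continuum version of Beck's theorem. \emph{Geom. Funct. Anal.} 34, 2024.
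\bibitem{Sch} R. Schneider. Nonstationary Poisson hyperplanes and their induced tessellations. \emph{Adv. Appl. Probab.} 35, 2003.
\bibitem{ST} T. Schreiber and C. Th\"ale. Geometry of iteration stable tessellations: connection with Poisson hyperplanes. \emph{Bernoulli} 19, 2013.
\bibitem{XGT} Z. Xu, S. Ghosh and Y. S. Tan. On the statistical optimality of optimal decision trees. arXiv:2603.05340.
\end{thebibliography}

\end{document}
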